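# Identifying shared nonlinear dynamics from two noisy recordings with independent private dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural activity and behavior share some dynamics, and each also has dynamics of its own. We ask whether the data determine the shared part when dynamics and readouts are nonlinear and noisy. We consider a stationary Markov state seen through two unknown readouts, each disturbed by an unknown stationary private process. We assume that the three processes are independent and that each recording is complete for the state, which is a nonlinear rank condition. The private processes must be mixing, faster than polynomially if the shared dynamics have Jordan blocks. They may be non-Markovian, and stronger and slower than the shared dynamics.

We prove that the laws of three time samples, interleaved between the recordings, determine the shared dynamics up to a relabeling of states in two classes. Among chains with a discrete spanning set of modes, this holds for finite-state and nondegenerate linear Gaussian dynamics with invertible transition matrices. It also holds for any dynamics in this class whose modes have unbiased finite-variance estimators from each recording. Among elliptic diffusions on closed manifolds, it holds under a non-resonance condition that is generic in dimension at least two. There the manifold, its dimension, the generator and the tuning of both recordings are all determined. Examples show that independence cannot be dropped and that pairs of samples do not suffice.

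## Introduction

A model of behaviorally relevant neural dynamics is informative about the brain only if no different model explains the same recordings. Two things threaten this uniqueness. First, the readouts from latent state to neural activity and behavior are unknown, nonlinear and noisy. Second, each recording has private dynamics that can be slower than the shared ones, so waiting for the noise to decorrelate does not isolate the signal.

Sani, Pesaran and Shanechi [1] addressed the second difficulty for linear systems. Their preferential subspace identification (PSID) uses correlations between the two recordings to learn the shared transition matrix, while allowing arbitrary colored dynamics in behavior. Nonlinear successors fit recurrent networks [2,3], and the latest describes its selected state dimension as a model-selection choice rather than an intrinsic quantity [3].

Existing identifiability theory largely follows two approaches. The first uses temporal structure and restricts the noise. Observations are conditionally independent given the states [4,5], or jointly Markov with them [6,7], or carry independent additive errors [8,9]. The second allows private variables and uses two views, but requires each view to determine the shared variable exactly [10–12]. Other recent results use interventions or several dynamical regimes [13,14]. To our knowledge, none covers passive recordings with both unknown noisy readouts and unrestricted private memory.

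Here we give identifiability theorems for that setting, assuming independent mixing private processes and complete readouts. First, we identify chains with a discrete spanning set of modes, when these modes span an algebra or can be estimated without bias. No genericity is needed. Second, we identify non-resonant elliptic diffusions, with their state manifold, through any complete readouts. Finally, we show that the shared dynamics can be ambiguous without independence, even in the linear model of [1].

## Results

### Overview of the model and the method

We model neural activity $y_k$ and behavior $z_k$ as

$$y_k=f(x_k,\eta_k),\qquad z_k=g(x_k,\epsilon_k). \tag{1}$$

The shared state $x_k$ is a stationary Markov chain with marginal law $\pi$. The private processes $\eta,\epsilon$ are stationary and include all observation noise. The processes $x,\eta,\epsilon$ are mutually independent. All spaces are standard Borel, all maps are measurable, and all are unknown.

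On complex $L^2(\pi)$, define the transition operators and the tuning operators by

$$P_\pm u(x)=\mathbb E[u(x_{\pm1})\mid x_0=x],\qquad K_ya(x)=\mathbb E\,a(f(x,\eta_0)),\qquad K_zb(x)=\mathbb E\,b(g(x,\epsilon_0)).$$

A *mode* is a generalized eigenfunction of $P_+$ or $P_-$ with nonzero eigenvalue. Let $D^\pm$ be the span of the modes of $P_\pm$. We use three assumptions.

- **A1 (discrete modes).** $P_+$ is compact, and $D^+$ and $D^-$ are dense subspaces of $L^4(\pi)$.
- **A2 (mixing).** For all square-integrable $a_1,a_2$, $\operatorname{Cov}(a_1(\eta_0),a_2(\eta_L))\to0$ as $L\to\infty$, and likewise for $\epsilon$. If $P_+$ has a nontrivial Jordan block at a nonzero eigenvalue, the convergence is faster than every power of $L$.
- **A3 (completeness).** For $u\in L^2(\pi)$, each of $\mathbb E[u(x_0)\mid y_0]=0$ and $\mathbb E[u(x_0)\mid z_0]=0$ implies $u=0$. Equivalently, $K_y$ and $K_z$ have dense range.

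Completeness allows arbitrarily low signal-to-noise ratios. It holds for injective readouts in Gaussian noise, and for Poisson spiking driven by such readouts (Methods).

We call two models *equivalent* if they give the same laws to the interleaved triples

$$(y_{-t},z_0,y_s)\quad\text{and}\quad(z_{-t},y_0,z_s),\qquad t,s\ge0. \tag{2}$$

Models with the same joint law of $(y,z)$ are equivalent. Primes denote the second model.

The key idea is to hold two neural samples a fixed distance apart and slide a behavior sample between them. The private neural dynamics see only the fixed distance, so all variation comes from the shared state. That variation carries information about products of modes, and the products determine the state space. The last principle is classical and underlies the Halmos–von Neumann theorem [15].

### Interleaved triples identify the shared dynamics without genericity assumptions

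**Theorem 1.** *Consider two equivalent models that satisfy A1–A3. Suppose that at least one of them satisfies at least one of the following conditions.*

*(i) $D^+=D^-$, and this space is closed under multiplication.*

*(ii) Every mode equals both $K_ya$ and $K_zb$ for some square-integrable $a$ and $b$.*

*Then there is a measure-preserving bijection $\Phi$ between the state spaces, modulo null sets, such that $(\Phi(x_k))_k$ has the law of $(x'_k)_k$.*

*Moreover, identify the state spaces by $\Phi$. Then $L^2(\pi)$ is an orthogonal sum of $P_+$-invariant subspaces. On each one, the components of the tuning operators satisfy $K_y'=\gamma K_y$ and $K_z'=\gamma^{-1}K_z$ for a constant $\gamma>0$.*

Assumption A1 and condition (i) hold for every finite-state chain with an invertible transition matrix. They also hold for every stable linear Gaussian system with an invertible transition matrix and nondegenerate state noise (Methods). Repeated eigenvalues are allowed, and the competing model may have any number of states or any dimension.

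Condition (ii) adds no restriction on the form of the dynamics. It contains the usual multi-view assumption that each recording determines the state, but allows the estimators to be arbitrarily noisy.

### Generic diffusions are identified together with their state manifold

Now let time be continuous in (1), (2) and A2. By an *elliptic diffusion* we mean a stationary diffusion on a closed connected manifold of positive dimension, whose generator $\mathcal L$ is elliptic with smooth coefficients. It need not be reversible, so rotational dynamics are included.

We call $\mathcal L$ *non-resonant* if its eigenvalues $\alpha_j$ are algebraically simple and the differences $\alpha_i-\alpha_j$, $i\ne j$, are pairwise distinct. Brownian motion on a circle with a nonzero constant drift is an example.

**Theorem 2.** *Consider two equivalent models that satisfy A2 and A3 and whose shared states are elliptic diffusions. If one generator is non-resonant, there is a diffeomorphism $\Phi$ between the manifolds that carries $\mathcal L$ to $\mathcal L'$. For almost every $x$, the law of each recording given state $x$ in the first model equals its law given state $\Phi(x)$ in the second.*

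**Proposition 3.** *On any closed connected manifold of dimension at least two, non-resonant generators form a dense $G_\delta$ set among elliptic generators in the $C^\infty$ topology.*

Under the assumptions of Theorem 2, the dimension of the behaviorally relevant dynamics is therefore a property of the recordings. So are their topology, drift and state noise.

### Examples delimit what can be identified

*Independence cannot be dropped.* Let $x^a,x^b$ be independent planar Gaussian autoregressions, both with transition matrix $\operatorname{diag}(\lambda_1,\lambda_2)$, where $0<\lambda_1<\lambda_2<1$. Give $x^a$ uncorrelated coordinates and $x^b$ correlated ones. Let $y$ be $x^a$ plus Gaussian white noise, and let $z=x^a+x^b$.

One description has shared state $x^a$ and $\epsilon=x^b$. Another has shared state $x^a+x^b$ and $\epsilon=0$, and treats $x^a$ as an irrelevant neural state. Both fit the linear model of [1], and the second violates only our independence assumption. For a state with covariance $\Sigma$, the mean cross product of successive states is $(\lambda_2-\lambda_1)\Sigma_{12}$. So the first state is time-reversible, while the second rotates.

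*Pairs of samples do not suffice.* Take a two-state chain with second eigenvalue $\lambda\neq0$ and standardized mode $\varphi$. Let $y_k,z_k$ be conditionally independent signs with conditional mean $\kappa\varphi(x_k)$, for small $\kappa>0$. All two-time laws depend only on $\kappa$ and $\lambda$, and not on the stationary probabilities.

*The gains in Theorem 1 can occur.* Let $x,\tilde x$ be independent copies of a scalar Gaussian autoregression. Put $y=x$ and $z=\rho x+\sqrt{1-\rho^2}\,\tilde x$ with $0<\rho<1$. The joint law is symmetric in $y$ and $z$, so either can be the noiseless recording.

*Temporal structure is needed.* For independent tosses of two correlated coins with different entropies, either coin can serve as the shared state.

## Discussion

PSID recovers eigenvalues from correlations between two recordings. We have shown that, under the stated assumptions, one more interleaved sample recovers the whole shared Markov process. No model of the private dynamics is fitted, and their timescales are never compared with those of the shared state.

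The main obstacle is resonance. Private dynamics can imitate a product of modes by using slower products whose eigenvalues have the same ratio. Theorem 1 overcomes this because a product of four modes can be grouped into pairs in two ways. Theorem 2 uses the same commutativity to dispense with unbiased estimators.

The results have limits. They concern exact laws and give no finite-sample rates. Completeness is required of single time samples, which is stronger than observability from a window. The model of [1] also lets irrelevant states depend on relevant ones, and our first example shows that the conclusion can then fail. Finally, we do not settle resonant diffusions that satisfy neither condition of Theorem 1.

## Methods

### Notation

We write $\langle u,v\rangle=\int uv\,d\pi$ and $(u,v)=\langle u,\bar v\rangle$. Thus $P_-$ is the transpose of $P_+$. For $\lambda\neq0$, let $H^\pm_\lambda$ be the generalized eigenspace of $P_\pm$, and let $\Pi^\pm_\lambda$ be its spectral projection. The product of two subspaces means the span of pointwise products. The *slower resonant products* form the finite-dimensional space

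$$R_{\lambda\mu}=\sum_{|c|>1}H^-_{c\lambda}\,H^+_{c\mu}.$$

### Comparing two models

Let $N_z\subset L^1(\pi)\oplus L^1(\pi')$ be the closed subspace of pairs $(u,u')$ with $\langle u,K_zb\rangle=\langle u',K'_zb\rangle$ for all bounded $b$. By A3, its square-integrable part is the graph of an injective linear map $T_z$. Define $N_y$ and $T_y$ similarly. Both maps commute with complex conjugation and preserve means. For square-integrable pairs, the defining identity extends to square-integrable $b$.

Supplementary Notes 1 and 2 show that these maps match modes and nearly preserve their products. Notes 3–5 prove the three results.

### Checking the assumptions in examples

For a finite chain with an invertible transition matrix, $D^\pm$ contains all functions.

For a linear Gaussian system, whiten the state. Nondegenerate state noise then gives $\|A\|<1$ for the transition matrix $A$. On Hermite polynomials of degree $n$, $P_\pm$ acts as a symmetric power of $A$ or $A^{\mathsf T}$. This action is invertible and has norm at most $\|A\|^n$. So $P_+$ is compact and $D^\pm$ is the algebra of polynomials, which is dense in $L^4$.

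Completeness holds for $y=F(x)+\eta$ when $F$ is injective and the characteristic function of $\eta_0$ has no zeros, as Fourier transformation shows. It is preserved by injective transformations of $y$. It also holds for Poisson counts with log-rates $F(x)+\eta$, because their generating function determines the Laplace transform of any signed measure of rates.

## Supplementary Notes

In Notes 1 and 2, the models are equivalent and satisfy A2 and A3. From A1 we use only compactness and that the modes lie in $L^4$.

### Supplementary Note 1: Pairs of samples match the modes

**Lemma 1.** *Each $T\in\{T_y,T_z\}$ maps $H^\pm_\lambda$ bijectively onto $H'^\pm_\lambda$, and $TP_\pm=P'_\pm T$ on $D^\pm$. Furthermore,*

$$T_z\Pi^\pm_\lambda K_ya=\Pi'^\pm_\lambda K'_ya, \tag{3}$$

*and likewise with $y,z$ exchanged. For $\psi\in D^-$ and $\varphi\in D^+$,*

$$\langle\psi,\varphi\rangle=\langle T_y\psi,T_z\varphi\rangle=\langle T_z\psi,T_y\varphi\rangle. \tag{4}$$

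*Proof.* Independence gives $\mathbb E[a(y_{\pm d})b(z_0)]=\langle P_\pm^dK_ya,K_zb\rangle$ for $d\ge0$. So $N_z$ contains $(p(P_\pm)K_ya,\;p(P'_\pm)K'_ya)$ for every polynomial $p$. By Runge's theorem, the spectral projection of the compact operator $P_\pm\oplus P'_\pm$ at $\lambda$ is a norm limit of polynomials in it. This gives (3) and the intertwining relation.

By A3, $\Pi^\pm_\lambda K_y$ is onto $H^\pm_\lambda$ in both models, which gives bijectivity.

For (4), take $\psi\in H^-_\lambda$ and $\varphi=\Pi^+_\mu K_ya$. All terms vanish unless $\lambda=\mu$. In that case

$$\langle\psi,\varphi\rangle=\langle\psi,K_ya\rangle=\langle T_y\psi,K'_ya\rangle=\langle T_y\psi,T_z\varphi\rangle.$$

Exchanging $y$ and $z$ gives the remaining statements. ∎

### Supplementary Note 2: Interleaved triples match products up to slower resonances

**Lemma 2.** *Let $T\in\{T_y,T_z\}$, and let $\lambda,\mu$ be nonzero eigenvalues. Then $TR_{\lambda\mu}=R'_{\lambda\mu}$. For $\psi\in H^-_\lambda$ and $\varphi\in H^+_\mu$, the product $\psi\varphi$ is in the domain of $T$, and*

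$$T(\psi\varphi)-T\psi\,T\varphi\in R'_{\lambda\mu}. \tag{5}$$

*Proof.* We treat $T_z$; the other case is symmetric. Fix square-integrable $a_1,a_2$. By independence and the Markov property,

$$\mathbb E[a_1(y_{-t})b(z_0)a_2(y_s)]=\langle F(t,s),K_zb\rangle,$$

where

$$F(t,s)=\mathbb E\big[P_-^t\,a_1(f(\cdot,\eta_0))\cdot P_+^s\,a_2(f(\cdot,\eta_{t+s}))\big]\in L^1(\pi).$$

Hence $(F(t,s),F'(t,s))\in N_z$.

*Truncation.* Fix $0<\theta<|\lambda\mu|$, not the modulus of an eigenvalue. Let $\Pi^\pm$ be the finite-rank spectral projection for eigenvalues of modulus above $\theta$. Then $\|P_\pm^n(I-\Pi^\pm)\|=O(\theta^n)$. Put

$$\xi(L)=\mathbb E\big[\Pi^-a_1(f(\cdot,\eta_0))\otimes\Pi^+a_2(f(\cdot,\eta_L))\big].$$

By A2, $\xi(L)\to\xi=\Pi^-K_ya_1\otimes\Pi^+K_ya_2$. Let $\mathsf m(u\otimes v)=uv$. The Cauchy–Schwarz inequality gives, in $L^1$,

$$F(t,s)=\mathsf m(P_-^t\otimes P_+^s)\,\xi(t+s)+O(\theta^{\min(t,s)}).$$

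*Sliding.* On $H^-_\nu\otimes H^+_{\nu'}$, the only eigenvalue of $P_-\otimes P_+^{-1}$ is $\nu/\nu'$. Choose a polynomial $\sum_jp_jX^j$ that, applied to this operator, projects onto the blocks with $\nu/\nu'=\lambda/\mu$ in both truncated models. Write $\xi_c$ for the component in $H^-_{c\lambda}\otimes H^+_{c\mu}$. For a fixed integer $d\ge0$ and large $n$,

$$\sum_jp_jF(n+j,n+d-j)=\sum_c\mathsf m(P_-^n\otimes P_+^{n+d})\,\xi_c(2n+d)+O(\theta^n). \tag{6}$$

*Taking the limit.* Pair (6) with its primed version, and work modulo the closed subspace $N_z+(R_{\lambda\mu}\oplus R'_{\lambda\mu})$. The left side vanishes, as do the terms with $|c|>1$. The terms with $|c|<1$ are $o(|\lambda\mu|^n)$.

For $|c|=1$, replacing $\xi_c(2n+d)$ by $\xi_c$ costs $o(|\lambda\mu|^n)$. Here any polynomial growth from Jordan blocks is absorbed by the rate in A2. Thus, in the quotient,

$$(\lambda\mu)^{-n}\sum_{|c|=1}\mathsf m(P_-^n\otimes P_+^{n+d})\,\xi_c\longrightarrow0.$$

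This sequence is an exponential polynomial in $n$ whose bases have modulus one, so it vanishes identically. Set $n=0$, and combine different $d$ to form the polynomial in $P_+$ that selects the eigenvalue $\mu$. This shows that $\mathsf m\xi_1$, paired with its primed version, vanishes in the quotient.

By A3 we may choose $a_1,a_2$ so that $\xi_1=\psi\otimes\varphi$. By (3), there are then $r\in R_{\lambda\mu}$ and $r'\in R'_{\lambda\mu}$ with

$$T_z(\psi\varphi-r)=T_z\psi\,T_z\varphi-r'.$$

*Induction.* Proceed in decreasing order of $|\lambda\mu|$; only finitely many pairs exceed any positive threshold. We have $R_{c\lambda,c\mu}\subset R_{\lambda\mu}$ for $|c|>1$. So the induction hypothesis gives $T_zR_{\lambda\mu}\subset R'_{\lambda\mu}$, and (5) follows. Exchanging the models gives the reverse inclusion. ∎

### Supplementary Note 3: Proof of Theorem 1

Let the unprimed model satisfy (i) or (ii). Put $D=D^-+D^+$ and $M=D^-D^+$. Constants are modes, so $D\subset M$. By Lemmas 1 and 2, both $T_y$ and $T_z$ map $D$ onto $D'$ and $M$ onto $M'$.

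**Step 1: Duality.** For $e\in D$ and $m\in M$,

$$\langle e,m\rangle=\langle T_ye,T_zm\rangle=\langle T_ze,T_ym\rangle. \tag{7}$$

Under (i), this is (4). Under (ii), write $e=K_ya$. The pair $(K_ya,K'_ya)$ lies in $N_z$, so $T_ze=K'_ya$. The definition of $T_y$ then gives $\langle e,m\rangle=\langle T_ze,T_ym\rangle$. The other equality is symmetric.

**Step 2: Removing the gains.** We use a polar decomposition. Define $S=T_y^{-1}T_z$ on $M$. It commutes with conjugation and preserves each $H^\pm_\lambda$. By (7),

$$(Sm,e)=(T_zm,T_ze)=(m,Se)\qquad(m\in M,\ e\in D). \tag{8}$$

So $S$ is positive definite on each finite sum of mode spaces. Therefore $D$ is an orthogonal sum of eigenspaces $D_s$ of $S$, with $s>0$, and each $H^\pm_\lambda$ has a basis of eigenvectors of $S$. Define

$$W=s^{-1/2}T_z=s^{1/2}T_y\quad\text{on }D_s. \tag{9}$$

By (8) and A1, $W$ extends to a unitary map from $L^2(\pi)$ onto $L^2(\pi')$. It commutes with conjugation and maps $H^\pm_\lambda$ onto $H'^\pm_\lambda$. Since $S$ commutes with $P_+$ on $D^+$, we also have $WP_+=P'_+W$.

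**Step 3: $W$ satisfies (5).** Fix $\lambda,\mu$, and put $R=R_{\lambda\mu}$ and $E=R+H^-_\lambda H^+_\mu$. Both spaces are finite-dimensional, and both are $S$-invariant by Lemma 2.

Let $O_s$ be the orthogonal projection onto $\overline{D_s}$. By (8), $O_sS=sO_s$ on $M$. If a nonzero polynomial $p$ annihilates $S$ on $E$, then $p(s)O_s=0$ on $E$. So only finitely many $O_s$ are nonzero on $E$. Since $\sum_sO_s=I$, the restriction of $S$ to $E$ is diagonalizable with positive eigenvalues.

For $m\in E$ and $e\in D_s$, equations (7) and (9) give $(T_zm,We)=s^{1/2}(Wm,We)$. Hence $W=T_zS^{-1/2}$ on $E$. Here $S^{-1/2}$ is a polynomial in $S$, so $WR=R'$.

Take $\psi\in H^-_\lambda\cap D_s$ and $\varphi\in H^+_\mu\cap D_{s'}$. Applying (5) to both $T_z$ and $T_y$ gives $S(\psi\varphi)\equiv ss'\psi\varphi$ modulo $R$. Thus $S^{-1/2}(\psi\varphi)\equiv(ss')^{-1/2}\psi\varphi$ modulo $R$. Applying $T_z$ and using (5) again gives

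$$\delta:=W(\psi\varphi)-W\psi\,W\varphi\in R'_{\lambda\mu}.$$

By bilinearity, this holds for all $\psi\in H^-_\lambda$ and $\varphi\in H^+_\mu$.

**Step 4: Regrouping eliminates the resonances.** We prove $\delta=0$ by induction in decreasing order of $|\lambda\mu|$. The space $R'_{\lambda\mu}$ is spanned by products $W\psi_1W\varphi_1$ with $\psi_1\in H^-_{c\lambda}$, $\varphi_1\in H^+_{c\mu}$ and $|c|>1$.

Conjugating a mode preserves the modulus of its eigenvalue. So the induction hypothesis applies to all three products $\psi_1\varphi_1$, $\psi\bar\varphi_1$ and $\bar\psi_1\varphi$. Consequently,

$$
\begin{aligned}
(W\psi\,W\varphi,\;W\psi_1W\varphi_1)
&=\langle W\psi\,W\bar\varphi_1,\;W\bar\psi_1\,W\varphi\rangle\\
&=\langle\psi\bar\varphi_1,\;\bar\psi_1\varphi\rangle\\
&=(\psi\varphi,\;\psi_1\varphi_1)\\
&=(W(\psi\varphi),\;W\psi_1W\varphi_1).
\end{aligned}
$$

Thus $\delta$ both belongs to $R'_{\lambda\mu}$ and is orthogonal to it, so $\delta=0$.

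**Step 5: Recovering the states.** Given bounded $u,v$, choose $u_n\in D^-$ and $v_n\in D^+$ converging to them in $L^4$. Then $u_nv_n\to uv$ in $L^2$, and $Wu_nWv_n\to Wu\,Wv$ in $L^1$. Hence $W(uv)=Wu\,Wv$.

In particular, $W$ maps indicators to indicators of equal measure. Since it is onto, it defines an isomorphism of measure algebras. On standard spaces, every such isomorphism is induced by a point isomorphism modulo null sets [15]. Thus $Wu=u\circ\Phi^{-1}$, and $WP_+=P'_+W$ gives equality of the laws of the chains.

Finally, $\overline{D_s}$ is the closure of $D^+\cap D_s$, so it is $P_+$-invariant. For $e\in D_s$, equation (9) gives

$$\langle K'_ya,We\rangle=s^{1/2}\langle K_ya,e\rangle,\qquad \langle K'_zb,We\rangle=s^{-1/2}\langle K_zb,e\rangle.$$

This is the last assertion, with $\gamma=s^{1/2}$. ∎

### Supplementary Note 4: Proof of Theorem 2

Elliptic diffusions on closed manifolds have compact transition operators and smooth modes. Choose $\tau>0$ so that $\beta\mapsto e^{\tau\beta}$ is injective on the countable additive group generated by both spectra. Apply Lemmas 1 and 2 to the chains sampled at step $\tau$.

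The two generators then have the same simple eigenvalues $\alpha_0=0,\alpha_1,\dots$. We number them so that $\alpha_1$ has the largest real part among the nonzero eigenvalues, all of which have negative real part.

Choose backward modes $\psi_j$ and forward modes $\varphi_j$ with $\langle\psi_i,\varphi_j\rangle=\delta_{ij}$ and $\psi_0=\varphi_0=1$. Put $\psi'_j=T_y\psi_j$ and $\varphi'_j=T_z\varphi_j$. By (4), these are also biorthogonal, and there are nonzero numbers $t_j$ with

$$T_z\psi_j=t_j\psi'_j,\qquad T_y\varphi_j=t_j^{-1}\varphi'_j,\qquad t_0=1.$$

Expansions in these modes need not converge. We replace them with a sum rule, proved by the classical resolvent argument for completeness of eigenfunctions [16].

**Lemma 3.** *Let $u,v\in L^2(\pi)$ and $u',v'\in L^2(\pi')$. Suppose that*

$$d_j=\langle u,\varphi_j\rangle\langle\psi_j,v\rangle-\langle u',\varphi'_j\rangle\langle\psi'_j,v'\rangle$$

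*vanishes for all but finitely many $j$. Then $\langle u,v\rangle-\langle u',v'\rangle=\sum_jd_j$.*

*Proof.* The function

$$F(\zeta)=\langle u,(\zeta-\mathcal L)^{-1}v\rangle-\langle u',(\zeta-\mathcal L')^{-1}v'\rangle-\sum_j\frac{d_j}{\zeta-\alpha_j}$$

is entire, because its residues cancel. Both resolvents lie in a Schatten class. By Carleman's inequality for regularized determinants [17], each is a quotient of entire functions of finite order. So $F$ has finite order.

Integration by parts places the numerical ranges of $\mathcal L$ and $\mathcal L'$ inside a parabola around the negative real axis. Hence $F(\zeta)=O(1/|\zeta|)$ on every other ray. The Phragmén–Lindelöf theorem on narrow sectors, followed by Liouville's theorem, gives $F=0$. Multiply by $\zeta$ and let $\zeta\to+\infty$. ∎

Taking $u'=v'=0$ shows that the $\varphi_j$ span a dense subspace of $L^2(\pi)$.

For a bounded function $u$, write $u_{ij}=\langle\psi_i\varphi_j,u\rangle$, and use primed modes for primed functions.

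**Step 1: All gains equal one.** Let $(u,u')=(K_zb,K'_zb)$ and $(v,v')=(K_ya,K'_ya)$, with $a,b$ bounded. Non-resonance makes the resonant space in Lemma 2 zero for $i\ne j$. Hence

$$u_{ij}=t_iu'_{ij},\qquad v_{ij}=t_j^{-1}v'_{ij}\qquad(i\neq j).$$

These relations also hold for $i=j=0$.

Fix $i\neq0$. Apply Lemma 3 to $(\psi_iu,v)$ and $(t_i\psi'_iu',v')$. Then apply it to $(\psi_iv,u)$ and $(\psi'_iv',u')$. Only $j=i$ contributes, giving

$$
\begin{aligned}
\langle\psi_i,uv\rangle-t_i\langle\psi'_i,u'v'\rangle&=(u_{ii}-t_iu'_{ii})\,v_{i0},\\
\langle\psi_i,uv\rangle-\langle\psi'_i,u'v'\rangle&=(v_{ii}-t_i^{-1}v'_{ii})\,u_{i0}.
\end{aligned}
$$

Subtracting shows that $(t_i-1)\langle\psi'_i,u'v'\rangle$ has rank at most two as a bilinear form in $(a,b)$. By A3, $u'$ and $v'$ range over dense subspaces. Multiplication by $\psi'_i$ has infinite rank, so $t_i=1$.

**Step 2: The diagonal entries agree.** Let $\mathcal A$ be the real span of all pairs $(K_zb,K'_zb)$ and $(K_ya,K'_ya)$ with $a,b$ real and bounded. Each pair in $\mathcal A$ has equal off-diagonal entries. Put $\Delta_i(u)=u_{ii}-u'_{ii}$, so that $\Delta_0=0$.

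For two pairs in $\mathcal A$ and $i\ne l$, Lemma 3 gives

$$(uv)_{il}-(u'v')_{il}=\Delta_i(u)\,v_{il}+u_{il}\,\Delta_l(v).$$

The left side is symmetric in the two pairs, so

$$(\Delta_i-\Delta_l)(u)\,v_{il}=(\Delta_i-\Delta_l)(v)\,u_{il}. \tag{10}$$

Taking $l=0$ gives $\Delta_i(u)=c_i\langle\psi_i,u\rangle$ for some constant $c_i$.

For $\psi_1\varphi_1$, the only slower resonant products are constants. So $T_z(\psi_1\varphi_1)-\psi'_1\varphi'_1$ is constant by Lemma 2. Its mean is zero, so it vanishes. Thus $\Delta_1$ vanishes on the pairs $(K_zb,K'_zb)$, and A3 gives $c_1=0$.

Suppose $c_i\ne0$ for some $i\ge2$. Equation (10) with $l=1$, together with A3, gives $\psi_i\varphi_1=\kappa\psi_i$ for a constant $\kappa$. So $\varphi_1=\kappa$ on a nonempty open set. There $\alpha_1\kappa=\mathcal L\varphi_1=0$, so $\kappa=0$. This contradicts unique continuation, which says that an eigenfunction cannot vanish on a nonempty open set [18]. Hence all entries agree on $\mathcal A$.

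**Step 3: Recovering the manifold.** By Lemma 3, the bounded pairs whose entries all agree form an algebra. It contains the real algebra $\mathcal B$ generated by $\mathcal A$. Comparing the $00$ entries of squares gives $\|u\|_2=\|u'\|_2$ on $\mathcal B$. By A3, the map $u\mapsto u'$ therefore extends to a unitary map $W$.

The identity $W(uv)=Wu\,Wv$ holds on $\mathcal B$. Approximating one factor at a time in $L^2$ extends it to all bounded $u,v$.

Equality of the $0j$ entries gives $W\varphi_j=\varphi'_j$. So $W$ intertwines the two semigroups, and hence their generators. By elliptic regularity, $\bigcap_n\operatorname{dom}\mathcal L^n$ is the space of smooth functions. Thus $W$ restricts to an isomorphism between the real algebras of smooth functions on the two manifolds. Every such isomorphism is induced by a diffeomorphism [19].

Finally, $WK_ya=K'_ya$ and $WK_zb=K'_zb$ by construction, which identifies the conditional laws. ∎

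### Supplementary Note 5: Proof of Proposition 3

We use analytic perturbation theory [20]. For generic simplicity in the self-adjoint case, see [21].

For each $r$, consider the generators whose eigenvalues in $|\alpha|\le r$ are simple and have distinct differences. This set is open. By Baire's theorem, it suffices to show that it is dense. We use the perturbations $w^{-1}\mathcal L$, with $w$ smooth and near $1$. The eigenvalue $0$ is always simple.

Fix a slightly larger disc whose boundary avoids the spectrum. After a small perturbation, the number of distinct eigenvalues in this disc is locally maximal. Their multiplicities are then locally constant. At each base point below, we rename the generator so that $w=1$.

**Variation formula.** Let $G(x,\tilde x;\zeta)$ be the kernel of $(\zeta w-\mathcal L)^{-1}$. For a polynomial $p$, let $s_p(w)$ be the sum of $p$ over the eigenvalues near a given $\alpha\ne0$, counted with multiplicity. In a direction $q$,

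$$\partial_qs_p=-\operatorname{tr}\operatorname{Res}_\alpha\big[p'(\zeta)\,\zeta\,qG\big],\qquad \partial_qG=-\zeta\,GqG.$$

So the $k$th derivative in directions with disjoint supports has, at distinct points $x_1,\dots,x_k$, the density

$$(-1)^k\sum_{\sigma}\operatorname{Res}_\alpha\Big[p'(\zeta)\,\zeta^k\prod_{j=1}^kG(x_j,x_{\sigma(j)};\zeta)\Big], \tag{11}$$

where $\sigma$ ranges over the $k$-cycles.

**Simplicity.** Suppose $\alpha$ has locally constant multiplicity $m$. Then

$$s_{(\zeta-\alpha)^n}=m^{1-n}\big(s_{\zeta-\alpha}\big)^n.$$

For $n\ge3$, the second derivative of the right side vanishes at the base point. By (11), $G(x,\tilde x;\zeta)G(\tilde x,x;\zeta)$ has a pole of order at most two at $\alpha$.

Let $B(x,\tilde x)$ be the leading Laurent coefficient of $G$. It is a nonzero smooth kernel that solves an eigenvalue equation in each variable. By unique continuation, it is nonzero on a dense open set. So the pole of $G$ is simple, and $B$ is the kernel of the spectral projection.

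Taking $n=2$ now gives

$$m\,B(x,\tilde x)B(\tilde x,x)=B(x,x)B(\tilde x,\tilde x).$$

Since $\int B(x,x)\,d\pi=m$, we can let $\tilde x\to x$ at a point where $B(x,x)\ne0$. This gives $m=1$.

**Distinct differences.** A coincidence of differences is a nontrivial linear relation $\sum_in_i\alpha_i=0$ among the nonzero eigenvalues. Suppose it holds on an open set of $w$.

Near $\alpha_i$, write $G=B_i/(\zeta-\alpha_i)+G_i$, with $G_i$ holomorphic in $\zeta$. As $x$ and $\tilde x$ approach each other,

$$G_i(x,\tilde x;\zeta)=\Gamma(x,\tilde x)(1+o(1)),$$

uniformly for $\zeta$ near $\alpha_i$. Here $\Gamma>0$ is the principal singularity of the Green kernel. It is independent of $i$ and $\zeta$, and it tends to infinity because the dimension is at least two.

Apply (11) with $p(\zeta)=\zeta$ and $k\ge2$, and let all $k$ points tend to $x$. Terms with exactly one polar factor contain $k-1$ factors of $\Gamma$. They dominate the terms with more polar factors, and terms with no polar factor have no residue. Dividing by the positive sum of these products of $\Gamma$ gives

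$$\sum_in_i\alpha_i^kB_i(x,x)=0.$$

Integration yields $\sum_in_i\alpha_i^k=0$ for every $k\ge2$. The $\alpha_i$ are distinct and nonzero, so every $n_i$ is zero, a contradiction.

Each of the finitely many relevant relations therefore holds only on a closed nowhere dense set of $w$. This proves density. ∎
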